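# Distributed State Estimation by Relaying One Sensor's Predicted Measurements: An Entropy Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed filter of Lyu, Wen, Lv, Duan, and Shi, a node that a measurement cannot reach in time uses its neighbors' predictions of that measurement. This paper studies how the resulting error grows with distance, for a network with one sensor and noiseless links. Let $d$ be the number of sampling periods needed to reach a node. For a plant with spectral radius $\rho>1$, delay alone makes the mean-square error grow at the rate $\rho^2$ per period. For a scalar measurement and nodes that each estimate optimally, we prove that the error is instead of exact order $M^{2d}$, where $M$ is the product of the moduli of all unstable eigenvalues. In this scalar setting, predictions cost only a bounded factor if and only if at most one eigenvalue lies outside the closed unit disc. For $r$ measured outputs and no eigenvalue in the open unit disc, we find the exact exponential rate. Without this condition, the rate can depend on the noise covariance. For the original common-gain filter and $M>1$, we prove a lower bound of order $M^{2d/r}/d$ on every directed graph and for all stabilizing gains.

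**Index Terms:** Distributed filter, predicted measurements, directed graph, Mahler measure, performance limitation.

## I. Introduction

A sensor network allows a state measured in one place to be estimated in many others. Consensus-based filters achieve this through a few local exchanges, called fusion steps, in each sampling period.

These filters differ in what they exchange. Battistelli and Chisci [2] fuse local state estimates. Olfati-Saber [3] fuses measurements in information form, and Qian et al. [4] bound the resulting performance gap. Lyu et al. [1] let every node predict the current measurement. The predictions are fused with the raw measurement in $l$ leader-following steps and passed to the centralized Kalman gain. They prove that the gap to the centralized filter vanishes as $l\to\infty$ on a fixed graph. They also suggest that predictions make up for unavailable measurements, and they propose optimized gains as future work.

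A node more than $l$ hops from the sensor receives only predictions, and more distant nodes receive predictions formed from predictions. We ask how much information survives this process.

Three lines of work come close to this question. Chains of identical agents are known to amplify disturbances [5]–[7]. Together with the $H_\infty$ bound of Fu and Xie [8], this mechanism gives a peak gain of at least $M^d$ along a directed path of identical scalar-output filters. For static states, information loss among Bayesian agents has been traced to link noise [9] and to redundant paths [10]. In economics, noninvertible signals are known to conceal information [11]. To our knowledge, these works leave the following points open:

1. On a general graph, the response of a node is not a power of one transfer function.
2. Amplification by identical filters might be an artifact of poor gains, which optimal nodes would remove.
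3. Each optimal node changes the signal model of the next, so the optimal covariances obey a nonlinear recursion.

For a network with a single sensor, this paper makes three contributions.

1. For the common-gain filter of [1] with $M>1$, we prove a mean-square lower bound of order $M^{2d/r}/d$ whose constant is independent of the graph and of all gains (**Theorem 1**).
2. For locally optimal gains, a scalar measurement, and $M>1$, we show that the error is of exact order $M^{2d}$. We characterize the scalar-output plants for which the loss factor is bounded (**Theorem 2**).
3. For locally optimal gains and vector measurements, we bound the exponential rate for every observable plant. The bound is exact when there are no strictly stable modes (**Theorem 3**).

The topological entropy $\log M$ usually enters through a limit on communication [8], [12]. Here it appears although every link is perfect.

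Section II sets up the problem, and Section III describes the two filters. Section IV states the main results. Section V works out two examples, and Section VI concludes.

*Notations:* $\rho(A)$ is the spectral radius, and $M(A)=\prod_j\max\{1,|\lambda_j(A)|\}$ is the Mahler measure. Matrix inequalities refer to the semidefinite order. The variable $\zeta$ is the unit delay, and $\oint$ is the average over $|\zeta|=1$. For a polynomial $q$, set $\mathcal M(q)=\exp\oint\log|q|$ and $\|q\|_\infty=\max_{|\zeta|=1}|q|$. The letter $c$ denotes positive constants that are independent of $d$ and may change from line to line.

## II. Preliminaries and Problem Statement

### A. Some Useful Lemmas

**Lemma 1** ([13]). If a stationary vector process has spectral density $\Phi$, its one-step prediction error covariance $S$ satisfies $\log\det S=\oint\log\det\Phi$. Both sides may equal $-\infty$.

**Lemma 2.** Let $K$ be a possibly complex matrix such that $F=A-AKC$ is Schur stable, and let $T(\zeta)=\zeta C(I-\zeta F)^{-1}AK$. For every scalar $a$,
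$$\det(I-aT)=\frac{\det\big(I-\zeta(F+aAKC)\big)}{\det(I-\zeta F)}.$$
Moreover, $\oint\log|\det(I-T)|=\log M(A)$.

**Lemma 3.** Let $f(\zeta)=C(I-\zeta A)^{-1}A$. If $A$ has no eigenvalue in the open unit disc and $D\ge0$, then
$$\oint\log\det(fDf^*)\ge\log\det(CDC^T).$$

**Lemma 4.** If $0<X\le X'$ and $E$ has full row rank, then
$$\frac{\det(EX'E^T)}{\det(EXE^T)}\le\frac{\det X'}{\det X}.$$

**Lemma 5.** For polynomials $p,q$ of degree at most $n$ and $\alpha=1/(2n)$,
$$\mathcal M(p)^\alpha\le\mathcal M(q)^\alpha+c_0\|p-q\|_\infty^\alpha,$$
where $c_0$ is an absolute constant.

Lemmas 2–5 are standard in nature. Lemma 2 contains Bode's sensitivity integral, and an inequality like Lemma 5 is due to Chern and Vaaler [14]. Appendix A supplies short proofs.

### B. System Model

The plant and the sensor are
$$x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+\nu_k,\tag{1}$$
where $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^r$. The noises are independent, zero-mean, white, and Gaussian, with covariances $Q$ and $R$. Write $M=M(A)$.

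The sensor is node $0$ of a directed graph, and nodes $1,\dots,N$ run filters. Set $a_{it}=1$ if node $i$ receives from node $t$, and $a_{it}=0$ otherwise. Let $\mathcal L$ be the Laplacian of the graph on nodes $1,\dots,N$, and let $B=\operatorname{diag}(a_{i0})$.

**Assumption 1.** $(C,A)$ is observable, $C$ has full row rank, $Q>0$, and $R>0$.

**Assumption 2.** Every node is reachable from node $0$.

Let $h_i$ be the distance from node $0$ to node $i$. With $l$ fusion steps per period, the *layer* of node $i$ is
$$d_i=\lceil h_i/l\rceil .$$

**Remark 1.** The model of [1] with one measuring sensor $j$ is obtained by taking $a_{i0}=a_{ij}$. If several sensors observe separate independent targets, the filter of [1] splits into copies of this model.

### C. Problem Statement

1. Bound the error in layer $d$ from below when the common gain and the consensus gains are arbitrary.
2. Determine its growth in $d$ when each node estimates optimally, and compare it with the error caused by delay alone.

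## III. Distributed Filters

### A. Filter with a Common Gain

The filter of [1] starts each period from $z^{(0)}_{i,k}=CA\hat x_{i,k-1}$. For $s=1,\dots,l$, it computes
$$z^{(s)}_{i,k}=z^{(s-1)}_{i,k}-\mu_i\Big[\sum_{t=1}^N a_{it}\big(z^{(s-1)}_{i,k}-z^{(s-1)}_{t,k}\big)+a_{i0}\big(z^{(s-1)}_{i,k}-y_k\big)\Big].\tag{2}$$
It then updates
$$\hat x_{i,k}=(A-KCA)\hat x_{i,k-1}+Kz^{(l)}_{i,k}.\tag{3}$$
In [1], $K$ is the Kalman gain. Here $K$ and the $\mu_i$ are arbitrary and real.

With $G=I-\operatorname{diag}(\mu_i)(\mathcal L+B)$, the error matrix is
$$\mathcal A(l)=I\otimes(A-KCA)+G^l\otimes KCA .$$
When it is Schur stable, let $P_i^{(l)}$ be the steady-state error covariance of node $i$. The residual $y_k-CA\hat x_{i,k-1}$ then has covariance
$$\Sigma_i=C(AP_i^{(l)}A^T+Q)C^T+R.$$

### B. Filter with Locally Optimal Gains

Since $x_k$ need not be stationary, steady state always refers to errors and residuals, with the noises indexed by $k\in\mathbb Z$.

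Consider an input $u_k=Cx_k+v_k$, where $v$ is a stationary linear function of the noises. Fix $K_0$ such that $F_0=A-AK_0C$ is Schur stable, and run the reference observer
$$\chi_{k+1}=A\chi_k+AK_0\eta_k,\qquad \eta_k=u_k-C\chi_k .$$
Let $\mathcal H_k$ be the closed linear span of the entries of $\eta_t$, $t\le k$. The *optimal estimate from $u$* is
$$\hat x_k=\chi_k+E[x_k-\chi_k\mid\mathcal H_k].\tag{4}$$

This definition rests on the parametrization of unbiased estimators [15]. A stable causal filter $\Psi(\zeta)$ has stable error dynamics when $(I-\Psi C)(I-\zeta A)^{-1}$ is stable. In that case
$$\Psi u-\chi=\big[\Psi-\zeta(I-\Psi C)(I-\zeta A)^{-1}AK_0\big]\eta,$$
whose entries at time $k$ lie in $\mathcal H_k$. Conversely, $\chi$ plus any finite moving average of $\eta$ is such a filter. Thus (4) is optimal in the mean-square closure of these filters, whatever their order, and does not depend on $K_0$. For $u=y$, it is the steady-state Kalman filter.

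Now give each node everything that $l$ fusion steps can draw on: the individual predictions of all nodes at most $l$ hops upstream, and $y_k$ if $h_i\le l$. Layer 1 then runs the Kalman filter.

Suppose that all nodes of layer $d$ hold the same estimate. Their common prediction is the only signal that enters the later layers, and every node of layer $d+1$ receives it. The best such a node can do is to estimate optimally from this signal. This leads to the same definition on every graph.

**Definition 1.** The *locally optimal filter* assigns to layer $d$ the optimal estimate $\hat x^{(d)}$ from $u^{(d)}$, where
$$u^{(1)}_k=y_k,\qquad u^{(d+1)}_k=CA\hat x^{(d)}_{k-1}.$$
Its error covariance is denoted by $P_d$. Set
$$D_d=AP_dA^T+Q-P_d,\qquad S_d=CD_dC^T .$$

**Proposition 1.** Under Assumption 1, the following hold for every $d\ge1$.

1. $D_d\ge0$ has rank at most $r$, and for some gain $K_d$,
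$$\hat x^{(d)}_k=(A-K_dCA)\hat x^{(d)}_{k-1}+K_du^{(d)}_k .$$
2. There is $L_d\ge0$ with $CL_d=0$ such that
$$P_{d+1}=AP_dA^T+Q+L_d.\tag{5}$$
In particular, $CP_{d+1}C^T=CP_dC^T+S_d$.
3. $S_1>0$, and with $f(\zeta)=C(I-\zeta A)^{-1}A$,
$$\log\det S_{d+1}=2\log M+\oint\log\det(fD_df^*).\tag{6}$$

Appendix B proves the proposition.

**Remark 2.** On a directed path with $\mu_i=1$, item 1 shows that the locally optimal filter is (2)–(3) with $K$ replaced by $K_{d_i}$. The matrix $L_d$ measures what the receiver cannot recover stably from the sender's predictions.

**Remark 3.** For $r=1$, passing to the next layer amounts to subtracting a transfer function's value at the origin and removing the Blaschke factor of the remainder. This is the unwinding iteration of Nahon, analyzed by Coifman and Steinerberger [16] for holomorphic functions. Here the function can have poles in the disc. The proofs below do not use this connection.

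## IV. Performance Analysis

### A. Delayed Centralized Estimator

At time $k$, a node in layer $d$ can have information only about the measurements up to time $k-d+1$. Under any protocol, its steady-state covariance is therefore at least
$$P_d^*=A^{d-1}P_1(A^{d-1})^T+\sum_{j=0}^{d-2}A^jQ(A^j)^T .\tag{7}$$
Forwarding old measurements attains $P_d^*$, with messages of the same size as in (2). Also,
$$(\operatorname{tr}P_d^*)^{1/(2d)}\to\max\{1,\rho(A)\}.$$

### B. Error Growth with a Common Gain

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $K$, $\mu_1,\dots,\mu_N$, and $l$ make $\mathcal A(l)$ Schur stable. Every node with $M^{d_i/r}\ge4$ satisfies
$$\operatorname{tr}(R^{-1}\Sigma_i)\ \ge\ \frac{r}{3d_i}\,M^{2d_i/r}.\tag{8}$$

Appendix C contains the proof.

**Remark 4.** The threshold on $l$ in [1] is a sufficient condition for stability. Theorem 1 gives a necessary condition for accuracy. For a fixed plant with $M>1$, the requirement $\operatorname{tr}P_i^{(l)}\le\mathcal E$ forces
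$$l\ge(2-o(1))\,\frac{h_i\log M}{r\log\mathcal E}\qquad(\mathcal E\to\infty),$$
uniformly over graphs and gains.

**Remark 5.** For $r=1$ and invertible $A$, the exponential rate in (8) is sharp. For every $\gamma>M$, some stabilizing $K$ makes the function $T$ of Lemma 2 satisfy $\|T\|_\infty<\gamma$ [8]. On a directed path with $\mu_i=1$, the residual in layer $d$ is obtained from the residual in layer 1 by the filter $1+T+\dots+T^{d-1}$. Its variance is $O(\gamma^{2d})$.

### C. Error Growth with Locally Optimal Gains

For a scalar measurement, making every node optimal does not improve the exponential rate.

**Theorem 2.** Under Assumption 1, the locally optimal filter has the following properties.

1. If $\rho(A)\le1$, then $\operatorname{tr}P_d\le c\operatorname{tr}P_d^*$, for any $r$.
2. If $r=1$ and $\rho(A)>1$, there are $c_1,c_2>0$ such that, for all $d$,
$$c_1M^{2d}\le\operatorname{tr}P_d\le c_2M^{2d}.\tag{9}$$
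3. If $r=1$, the ratio $\operatorname{tr}P_d/\operatorname{tr}P_d^*$ is bounded if and only if $A$ has at most one eigenvalue, counted with multiplicity, outside the closed unit disc. Otherwise its $d$-th root tends to $(M/\rho(A))^2>1$.

Appendix D contains the proof.

**Remark 6.** Item 1 confirms the suggestion of [1], up to a plant-dependent constant, for the usual kinematic tracking models. Item 3 shows that it fails for a growing oscillation observed through one output. In that case $M=\rho(A)^2$, and the error has the order of the *square* of the unavoidable error.

For vector measurements, define
$$\gamma_*=\max\Big\{1,\ \max_V\,\big|\det(A|_V)\big|^{1/\dim CV}\Big\},\tag{10}$$
where $V$ ranges over the nonzero $A$-invariant subspaces of $\mathbb R^n$. Observability gives $\dim CV\ge1$. Note that $\gamma_*=M$ when $r=1$, and $\gamma_*=\max\{1,\rho(A)\}$ when $r=n$.

**Theorem 3.** Under Assumption 1, the locally optimal filter has the following properties.

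1. $\limsup_{d\to\infty}(\operatorname{tr}P_d)^{1/(2d)}\le\gamma_*$.
2. If $A$ has no eigenvalue in the open unit disc, then
$$\lim_{d\to\infty}(\operatorname{tr}P_d)^{1/(2d)}=\gamma_* .$$

Appendix E contains the proof.

**Remark 7.** In item 2, the rate is set by the group of modes with the largest entropy per output dimension. It does not depend on $Q$ or $R$. Example 2 shows that no formula in $(A,C)$ alone can cover all plants with $r\ge2$.

## V. Numerical Examples

Both examples are computed exactly.

*Example 1:* Let
$$A=A_1=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad C=[1\ \ 0],\qquad Q=5I,\qquad R=\tfrac{11}{5}.$$
Then $\rho(A)=\sqrt2$, $M=2$, and the Kalman filter has
$$P_1=\begin{bmatrix}2&-1\\-1&13\end{bmatrix}.$$
Writing $D_d=bb^T$, equation (6) becomes $S_{d+1}=\max\{(b_1-b_2)^2,4b_1^2\}$. Equation (5) gives the first column of $P_{d+1}$. The remaining entry follows from $S_{d+1}=[P_{d+1}]_{22}-2[P_{d+1}]_{12}+5$.

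| Layer $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $S_d$ | 20 | 80 | 320 | 1280 | 5120 | 20480 |
| $\operatorname{tr}P_d$ | 15 | 75 | 355 | 1395 | 5715 | 22675 |
| $\operatorname{tr}P_d^*$ | 15 | 40 | 90 | 190 | 390 | 790 |

Asymptotically, the error quadruples per layer with optimal predictions and doubles with forwarded measurements.

*Example 2:* Let $A=\operatorname{diag}(A_1,A_2)$ and $R=\operatorname{diag}(11/5,1)$, with
$$A_2=\begin{bmatrix}\frac12&0\\1&0\end{bmatrix},\quad C=\begin{bmatrix}1&0&0&0\\0&0&0&1\end{bmatrix},\quad \Pi_\varepsilon=\begin{bmatrix}22&-11&\varepsilon&0\\-11&18&0&0\\ \varepsilon&0&1&0\\0&0&0&2\end{bmatrix}.$$
Define
$$Q_\varepsilon=\Pi_\varepsilon-A\big[\Pi_\varepsilon-\Pi_\varepsilon C^T(C\Pi_\varepsilon C^T+R)^{-1}C\Pi_\varepsilon\big]A^T .$$
For small $|\varepsilon|$, Assumption 1 holds with $Q=Q_\varepsilon$, and $\gamma_*=2$.

For $\varepsilon=0$, the limit of $(\operatorname{tr}P_d)^{1/(2d)}$ is $2$. For small $\varepsilon\ne0$, the second predicted output acts as a spare channel. Then $P_d=P_d^*$ for all $d$, and the limit is $\sqrt2$. Appendix F verifies these statements.

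## VI. Conclusion

This paper quantified the cost of replacing one sensor's measurements by relayed predictions. For a scalar measurement and an unstable plant, the error of locally optimal nodes grows with the Mahler measure instead of the spectral radius. No common gain achieves a smaller exponential rate on any graph. For vector measurements without strictly stable modes, the rate of the locally optimal filter is given by (10).

Two settings are not covered: separated sensors that observe coupled states, and node-dependent gains designed jointly for the benefit of later layers.

## Appendix A: Proofs of Lemmas 2–5

*Lemma 2:* The first identity follows from $\det(I-XY)=\det(I-YX)$. For the second, take $a=1$ and use Jensen's formula $\oint\log|1-\lambda\zeta|=\log\max\{1,|\lambda|\}$.

*Lemma 3:* On the unit circle, $f(\zeta)=-\bar\zeta\,C(I-\bar\zeta A^{-1})^{-1}$. The matrix
$$h(w)=\det(I-wA^{-1})\,C(I-wA^{-1})^{-1}D^{1/2}$$
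is polynomial in $w$. By the Cauchy–Binet formula, $\det(hh^*)$ is a sum of squared moduli of polynomials, so its logarithm is subharmonic. Its circle average is therefore at least its value at $0$, which is $\log\det(CDC^T)$. The scalar factor contributes nothing, because $\oint\log|\det(I-\zeta A^{-1})|=0$.

*Lemma 4:* After changes of basis, $X=I$ and $E$ has orthonormal rows. By interlacing, $\det(EX'E^T)$ is at most the product of the $\operatorname{rank}E$ largest eigenvalues of $X'$. The other eigenvalues are at least $1$.

*Lemma 5:* The case $q=0$ is immediate. Otherwise, on the circle, $|q|=\mathcal M(q)\prod_{j=1}^n|1-\beta_j\zeta|$ with $|\beta_j|\le1$. Hölder's inequality gives
$$\oint|q|^{-\alpha}\le c_0\mathcal M(q)^{-\alpha},\qquad c_0=\sup_{|\beta|\le1}\oint|1-\beta\zeta|^{-1/2}<\infty .$$
By Jensen's inequality,
$$\frac{\mathcal M(p)^\alpha}{\mathcal M(q)^\alpha}\le\oint|p/q|^\alpha\le1+\|p-q\|_\infty^\alpha\oint|q|^{-\alpha}.$$
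Combining the two bounds proves the lemma. ∎

## Appendix B: Proof of Proposition 1

Omit the superscript $d$, and mark layer $d+1$ by a prime. Define
$$e_k=x_k-\hat x_k,\qquad \tilde e_k=Ae_{k-1}+\omega_{k-1},\qquad \iota_k=\hat x_k-A\hat x_{k-1}=\tilde e_k-e_k .$$
By induction on $d$, the processes $\eta_k$ and $e_k$ are stationary and depend only on $\omega_t$ for $t<k$ and $\nu_t$ for $t\le k$. Hence $\tilde e_k$ is orthogonal to $\mathcal H_{k-1}$ and has covariance $AP_dA^T+Q$.

The entries of $\hat x_k-\chi_k$ lie in $\mathcal H_k$, and those of $\chi_k-A\chi_{k-1}$ lie in $\mathcal H_{k-1}$. Thus $\iota_k\in\mathcal H_k$, entrywise. Since $e_k\perp\mathcal H_k$, we obtain $\iota_k\perp e_k$ and $\iota_k\perp\mathcal H_{k-1}$. Therefore $\iota$ is white, with covariance $D_d\ge0$.

*Item 2):* The stationary process $\delta_k=A\hat x_{k-1}-\chi'_k$ satisfies
$$\delta_{k+1}=F_0\delta_k+A\iota_k,\qquad \eta'_k=C\delta_k .\tag{11}$$
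Because $F_0$ is Schur stable, $\delta_k\in\mathcal H_{k-1}$, and so $\mathcal H'_k\subseteq\mathcal H_{k-1}$. Since $x_k-\chi_k'=\tilde e_k+\delta_k$, definition (4) gives
$$e'_k=\tilde e_k+\big(\delta_k-E[\delta_k\mid\mathcal H'_k]\big).$$
The two terms are orthogonal. The second is annihilated by $C$, because $C\delta_k\in\mathcal H'_k$. Its covariance is the required $L_d$. It also follows that $Ce_k'=C\tilde e_k$, that is, $C\hat x'_k=u'_k$.

*Item 1):* Let $\epsilon_k=u_k-CA\hat x_{k-1}$. Then $\epsilon_k-\eta_k\in\mathcal H_{k-1}$. For $d=1$ we have $\epsilon_k=C\tilde e_k+\nu_k$. For $d\ge2$, the identity $C\hat x_k=u_k$ gives $\epsilon_k=C\iota_k$.

In both cases $\epsilon_k\perp\mathcal H_{k-1}$. Hence $\epsilon_k$ is the innovation of $\eta$, and its entries span $\mathcal H_k\ominus\mathcal H_{k-1}$. It follows that $\iota_k=K_d\epsilon_k$ for some $n\times r$ matrix $K_d$, which proves item 1.

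*Item 3):* Let $Y=C(AP_1A^T+Q)C^T>0$. The Kalman filter gives $S_1=Y(Y+R)^{-1}Y>0$.

By the proof of item 1, $S_{d+1}$ is the innovation covariance of $\eta'$. Let $T_0$ be the function in Lemma 2 for the gain $K_0$. By (11) and the resolvent identity, the transfer function from $\iota$ to $\eta'$ is
$$\zeta C(I-\zeta F_0)^{-1}A=\zeta(I-T_0)f .$$
Lemmas 1 and 2 now give (6). ∎

## Appendix C: Proof of Theorem 1

Write $d=d_i$ and $H=I-G^l$. The hypothesis implies $M>1$.

*Step 1: The graph.* The vector $\mathbf 1-G\mathbf 1$ is supported on nodes at distance $1$, and multiplication by $G$ extends a support by at most one hop. Hence $H\mathbf 1=\sum_{s<l}G^s(\mathbf 1-G\mathbf 1)$ is supported within distance $l$, and $H^j\mathbf 1$ within distance $jl$. Thus
$$[H^j\mathbf 1]_i=0,\qquad 1\le j<d.\tag{12}$$

The spectrum of $\mathcal A(l)$ is the union of the spectra of $A-\theta AKC$ over the eigenvalues $\theta$ of $H$. All these matrices are therefore Schur stable. Since $M>1$, $H$ is invertible.

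The filter depends on $(H,K)$ only through $H\otimes K$. Choose one eigenvalue $\theta$ of $H$, and replace $(H,K)$ by the possibly complex pair $(H/\theta,\theta K)$. This preserves (12) and makes $F=A-AKC$ Schur stable. For the new pair, let $\Gamma=I-H$, and let $T$ be as in Lemma 2.

*Step 2: The transfer function.* Stack the prior errors $x_k-A\hat x_{j,k-1}$ in $\tilde e_k$, and let $\varrho_k=(I\otimes C)\tilde e_k+\mathbf 1\otimes\nu_k$ be the stacked residuals. From (2)–(3),
$$\tilde e_{k+1}=(I\otimes F)\tilde e_k+(\Gamma\otimes AK)\varrho_k+\mathbf 1\otimes(\omega_k-AK\nu_k).$$
The response to $\nu$ therefore obeys $\varrho=(\Gamma\otimes T)\varrho+\mathbf 1\otimes(I-T)\nu$. The transfer function from $\nu$ to the residual of node $i$ is $\phi(T(\zeta))$, where
$$\phi(w)=(1-w)\big[(I-w\Gamma)^{-1}\mathbf 1\big]_i .$$
Since $H$ is invertible, $\phi(1)=0$. By (12), $[\Gamma^j\mathbf 1]_i=1$ for $j<d$, so $\phi(w)=1+O(w^d)$ at the origin.

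Let $\tau_1(\zeta),\dots,\tau_r(\zeta)$ be the eigenvalues of $T(\zeta)$. For every eigenvalue $a$ of $\Gamma$, the matrix $F+aAKC$ is Schur stable. By Lemma 2, the $\tau_j(\zeta)$ therefore avoid the poles of $\phi$ for $|\zeta|\le1$. The squared Frobenius norm dominates the sum of the squared moduli of the eigenvalues, so
$$J:=\operatorname{tr}(R^{-1}\Sigma_i)\ge\oint\big\|R^{-1/2}\phi(T)R^{1/2}\big\|_F^2\ge\oint\sum_j|\phi(\tau_j)|^2 .\tag{13}$$

*Step 3: A subharmonic test function.* We use standard facts from potential theory [17]. Fix $t>1$. Let $\Omega$ be the component containing $1$ of $\{|\phi|<t\}$ on the Riemann sphere. It is bounded by finitely many analytic arcs. Its Green function $g$ is symmetric and vanishes continuously on the boundary. Define
$$U(w)=\begin{cases}-g(w,1),&w\in\Omega,\\ \max\{0,\log(|\phi(w)|/t)\},&w\notin\Omega .\end{cases}$$

Since $\phi(1)=0$, the maximum principle gives $\log(|\phi|/t)+g(\cdot,1)\le0$ on $\Omega$. Thus $U\ge\log(|\phi|/t)$ everywhere, with equality on $\partial\Omega$. This gives the sub-mean inequality on $\partial\Omega$, so $U$ is subharmonic away from the poles of $\phi$. Consequently,
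$$\tilde U(w)=U(w)-\log|1-w|$$
is continuous and subharmonic in the plane away from those poles, including at $w=1$. Since $\log s\le s^2/(2e)$, we also have
$$U\le|\phi|^2/(2et^2).\tag{14}$$

Next we show that
$$U(0)\ge-\tfrac1d\log(t+1).\tag{15}$$
If $0\notin\Omega$, then $U(0)=0$. Otherwise, $1-\phi$ is bounded by $t+1$ on $\Omega$ and has a zero of order at least $d$ at $0$. The maximum principle gives
$$\log\frac{|1-\phi|}{t+1}+d\,g(\cdot,0)\le0\quad\text{on }\Omega .$$
Evaluating at $w=1$ and using $g(1,0)=g(0,1)$ yields (15).

*Step 4: Conclusion.* The function $\sum_j\tilde U(\tau_j(\zeta))$ is continuous on the closed unit disc. Outside a finite set the $\tau_j$ are locally holomorphic, so it is subharmonic there. By continuity the finite set is removable.

Since $T(0)=0$, the sub-mean inequality and Lemma 2 give
$$rU(0)\le\oint\sum_jU(\tau_j)-\log M .$$
Combining this with (13)–(15),
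$$\log M\le\frac rd\log(t+1)+\frac{J}{2et^2}.$$
Choose $t=e^{-1/2}M^{d/r}-1$, which exceeds $1$ because $M^{d/r}\ge4$. Then
$$J\ge\frac rd\big(M^{d/r}-\sqrt e\big)^2 .$$
Since $(1-\sqrt e/4)^2>1/3$, this proves (8). ∎

## Appendix D: Proof of Theorem 2

If $\rho(A)<1$, iterating $P_d\le AP_dA^T+Q$ bounds $P_d$ uniformly. Since $P_d^*\ge Q$ for $d\ge2$, item 1 follows in this case.

Now let $\rho(A)\ge1$. A change of coordinates alters traces only by bounded factors. We may thus take $A=\operatorname{diag}(A_+,A_-)$ and $C=[C_+\ C_-]$, where $A_-$ contains exactly the eigenvalues of modulus less than $1$. Superscripts $\pm$ denote the corresponding diagonal blocks or subvectors.

The same iteration bounds $P_d^-$, and hence $D_d^-$ and $L_d^-$. Since $CL_d=0$, the matrix $C_+L_d^+C_+^T=C_-L_d^-C_-^T$ is also bounded.

*Upper bounds.* We use a parametric Lyapunov equation, as in low-gain design [18]. For $0<\beta\le1$, let
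$$Z=\sum_{j\ge1}e^{-\beta j}(C_+A_+^{-j})^TC_+A_+^{-j}.$$
Observability gives $Z>0$, and $e^\beta A_+^TZA_+=Z+C_+^TC_+$. Taking determinants shows that $\det(I+Z^{-1}C_+^TC_+)\le\kappa:=e^{n\beta}M^2$. Therefore
$$C_+^TC_+\le(\kappa-1)Z.\tag{16}$$
Let $m$ be the largest size of a Jordan block of $A$ on the unit circle, with $m=1$ if there is none. Then $\|A_+^{-j}\|\le cj^{m-1}$, so $\operatorname{tr}Z\le c\beta^{1-2m}$ with $c$ independent of $\beta$.

Put $w_d=\operatorname{tr}(C_+P_d^+C_+^T)$. Then
$$0\le\operatorname{tr}(ZD_d^+)=e^{-\beta}w_d-(1-e^{-\beta})\operatorname{tr}(ZP_d^+)+\operatorname{tr}(ZQ^+).\tag{17}$$
Taking $\beta=1$ gives $\operatorname{tr}P_d\le c(1+w_d)$. Combining $P_{d+1}=P_d+D_d+L_d$ with (16) and (17) gives, for every $\beta\in(0,1]$,
$$w_{d+1}\le\kappa w_d+c(\kappa-1)\beta^{1-2m}+c.\tag{18}$$

If $M=1$, choose $\beta=\frac1{2n}\log(1+1/d)$ in (18). Then
$$\frac{w_{d+1}}{\sqrt{d+1}}\le\frac{w_d}{\sqrt d}+cd^{2m-5/2},$$
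so $\operatorname{tr}P_d\le cd^{2m-1}$. By (7), $\operatorname{tr}P_d^*\ge cd^{2m-1}$. This completes item 1.

If $M>1$, choose $\beta=d^{-2}$. Then
$$\frac{w_{d+1}}{M^{2d+2}}\le e^{n/d^2}\frac{w_d}{M^{2d}}+c\,\frac{d^{4m}}{M^{2d}} .$$
Hence $w_d/M^{2d}$ is bounded, which gives the upper bound in (9).

*Lower bound.* Let $r=1$ and $M>1$. By Proposition 1, $D_d=b_db_d^T$ for a vector $b_d$. Put $s_d=|Cb_d|=\sqrt{S_d}$, and define the polynomials
$$q_d^\pm(\zeta)=\det(I-\zeta A)\,C_\pm(I-\zeta A_\pm)^{-1}A_\pm b_d^\pm .$$
Equation (6) states that $s_{d+1}=\mathcal M(q_d^++q_d^-)$.

Since $b_d^-$ is bounded, so is $\|q_d^-\|_\infty$. Lemma 3, applied to $(A_+,C_+)$, gives
$$\mathcal M(q_d^+)\ge M|C_+b_d^+|,\qquad\text{while}\qquad |C_+b_d^+|\ge s_d-c .$$
Lemma 5 and the subadditivity of $s\mapsto s^\alpha$ now give a constant $c_3$ such that
$$s_{d+1}^\alpha\ge M^\alpha s_d^\alpha-c_3 .\tag{19}$$

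The sequence $s_d$ is unbounded. Otherwise Proposition 1 would give $CP_dC^T=O(d)$. However, (5) implies $P_d\ge P_d^*$, and observability gives
$$CP_d^*C^T\ge c\|CA^{d-2}\|^2\ge c\rho(A)^{2d}.$$

Thus $s_d^\alpha-c_3/(M^\alpha-1)$ is positive for some $d$. By (19), it is multiplied by at least $M^\alpha$ at every later step. Hence $CP_{d+1}C^T\ge s_d^2\ge cM^{2d}$ for large $d$. Since every $P_d$ is positive definite, (9) follows.

*Item 3).* With no eigenvalue outside the closed disc, item 1 applies. With exactly one, $M=\rho(A)$ and $\operatorname{tr}P_d^*\ge cM^{2d}$, so (9) bounds the ratio. With two or more, $M>\rho(A)>1$, and (7) and (9) give the stated limit. ∎

## Appendix E: Proof of Theorem 3

*Item 1):* Fix $\gamma>\gamma_*$. We claim that no nonzero $X\ge0$ satisfies both
$$AXA^T-X\ge0,\qquad CAXA^TC^T-\gamma^2CXC^T\ge0.\tag{20}$$
Suppose that one does, and let $V$ be its range. The first inequality gives $V\subseteq AV$, so $AV=V$. Apply Lemma 4 on $V$, with $X'=AXA^T$ and with $E$ the map $C:V\to CV$. The second inequality then gives $\gamma^{2\dim CV}\le\det(A|_V)^2$, which contradicts (10).

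As $X$ ranges over the positive semidefinite matrices of trace one, the pairs of matrices in (20) form a compact convex set. This set is disjoint from the cone of positive semidefinite pairs. Strict separation gives $Y\ge0$, $W\ge0$, and $\varepsilon>0$ such that, for all $X\ge0$,
$$\operatorname{tr}\big[Y(AXA^T-X)\big]+\operatorname{tr}\big[WC(AXA^T-\gamma^2X)C^T\big]\le-\varepsilon\operatorname{tr}X .$$
Take $X=P_d$, and set $w_d=\operatorname{tr}(WCP_dC^T)\ge0$. Proposition 1 gives
$$w_{d+1}+\varepsilon\operatorname{tr}P_d\le\gamma^2w_d+c .$$
Since $\gamma>1$, we obtain $w_d=O(\gamma^{2d})$, and then $\operatorname{tr}P_d=O(\gamma^{2d})$. Letting $\gamma\downarrow\gamma_*$ proves item 1.

*Item 2):* Here $M=|\det A|$. By (6) and Lemma 3, $\det S_{d+1}\ge M^2\det S_d$. Since $S_1>0$ and $CP_{d+1}C^T\ge S_d$,
$$\det(CP_dC^T)\ge c\,|\det A|^{2d}.\tag{21}$$

For every $v\ne0$, the sequence $(A^j)^Tv$ does not tend to zero. Thus the quadratic form of the sum in (7) increases to infinity at every point of the unit sphere, and uniformly so by compactness. Since $P_d\ge P_d^*$, we have $\lambda_{\min}(P_d)\to\infty$.

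Fix a nonzero invariant subspace $V$. Let the rows of $E_1$ and $E_2$ be orthonormal bases of $V^\perp$ and $(CV)^\perp$, respectively. Then
$$E_1A=\bar AE_1,\qquad E_2C=\bar CE_1,$$
where $\bar C$ has full row rank and $\det A=\det(A|_V)\det\bar A$. Empty determinants are taken to be $1$.

Set $X_d=E_1P_dE_1^T$ and $X_d'=\bar AX_d\bar A^T+E_1QE_1^T$. Proposition 1 gives $X_d\le X_d'$ and $\bar CX_{d+1}\bar C^T=\bar CX_d'\bar C^T$. By Lemma 4 and $\lambda_{\min}(X_d)\to\infty$,
$$\frac{\det(\bar CX_{d+1}\bar C^T)}{\det(\bar CX_d\bar C^T)}\le\frac{\det X_d'}{\det X_d}\longrightarrow(\det\bar A)^2 .\tag{22}$$

Fischer's inequality for the splitting $CV\oplus(CV)^\perp$ gives
$$\det(CP_dC^T)\le\|CP_dC^T\|_2^{\dim CV}\det(\bar CX_d\bar C^T).$$
Together with (21) and (22), this yields
$$\liminf_{d\to\infty}(\operatorname{tr}P_d)^{1/(2d)}\ge|\det(A|_V)|^{1/\dim CV}\ge1 .$$
Maximizing over $V$ and using item 1 completes the proof. ∎

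## Appendix F: Verification of Example 2

Direct calculation gives
$$Q_0=\operatorname{diag}\left(5I_2,\begin{bmatrix}3/4&-1/2\\-1/2&1\end{bmatrix}\right)>0 .$$
Hence $Q_\varepsilon>0$ for small $|\varepsilon|$. The matrix $\Pi_\varepsilon>0$ solves the Riccati equation, so it is the prior covariance of the Kalman filter.

For $\varepsilon=0$, the plant consists of Example 1 and an independent stable subsystem. The limit is $2$ by Theorem 2.

For $\varepsilon\ne0$, the columns of the Kalman gain are nonzero multiples of $(22,-11,\varepsilon,0)^T$ and $(0,0,0,1)^T$. The second lies in $\ker A$. In the notation of Appendix B, layer 1 therefore satisfies
$$A\iota_k=b\,\sigma_k,\qquad b_4=2b_3\ne0,\tag{23}$$
for a vector $b$ and a scalar white noise $\sigma$.

Suppose that layer $d$ satisfies (23). Since $A_2$ is stable, $K_0$ can be chosen with its last two rows zero. By (11), the second entry of $\eta'$ then obeys
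$$\eta'_{2,k+1}=\tfrac12\eta'_{2,k}+b_4\sigma_k .$$
Thus $\sigma_t\in\mathcal H'_k$ for all $t<k$, and so $\delta_k\in\mathcal H'_k$. It follows that $L_d=0$ and $\hat x'_k=A\hat x_{k-1}$.

Layer $d+1$ now satisfies (23), with $Ab$ in place of $b$ and $\sigma$ delayed by one step. By induction, $P_d=P_d^*$ for all $d$. ∎

## References

[1] X. Lyu, G. Wen, Y. Lv, Z. Duan, and L. Shi, "Distributed state estimation for discrete-time linear systems over directed graphs: A measurement perspective," arXiv:2408.06730.

[2] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, 2014.

[3] R. Olfati-Saber, "Distributed Kalman filtering for sensor networks," *Proc. IEEE Conf. Decision and Control*, 2007.

[4] J. Qian, P. Duan, Z. Duan, G. Chen, and L. Shi, "Consensus-based distributed filtering with fusion step analysis," arXiv:2112.06395.

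[5] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, 2004.

[6] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, 2010.

[7] R. Pates and K. Yamamoto, "Sensitivity function trade-offs for networks with a string topology," arXiv:1809.07230.

[8] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Autom. Control*, 2005.

[9] V. Krishnamurthy and C. R. Rojas, "Slow convergence of interacting Kalman filters in word-of-mouth social learning," arXiv:2410.08447.

[10] S. Stolarczyk, M. Bhardwaj, K. E. Bassler, W. J. Ma, and K. Josić, "Loss of information in feedforward social networks," arXiv:1609.09529.

[11] G. Rondina and T. B. Walker, "Confounding dynamics," *J. Econ. Theory*, 2021.

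[12] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, 2007.

[13] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, 1957.

[14] S.-J. Chern and J. D. Vaaler, "The distribution of values of Mahler's measure," *J. Reine Angew. Math.*, 2001.

[15] G. C. Goodwin and R. H. Middleton, "The class of all stable unbiased state estimators," *Syst. Control Lett.*, 1989.

[16] R. R. Coifman and S. Steinerberger, "Nonlinear phase unwinding of functions," arXiv:1508.01241.

[17] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] B. Zhou, Z. Lin, and G.-R. Duan, "A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems," *Automatica*, 2009.
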